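# A Short Proof of the Worst-Case Complexity of Smoothing Direct Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Garmanjani and Vicente minimize a non-smooth function by running direct search on a sequence of smooth approximations. With forcing function $c_1t^p$ and step size tolerance $c_2\mu^q$, where $p,q>1$, they bound by $\mathcal{O}(|\log\xi|\,\xi^{-pq})$ the number of iterations that bring the smoothing parameter $\mu$ below $\xi$. Their proof combines a termination theorem with separate counts of successful iterations, unsuccessful iterations, and outer loops.

We replace these four steps by one inequality, valid at every iteration, and a geometric series. The algorithm is unchanged, and the resulting bound is $\mathcal{O}(\xi^{-pq})$ with an explicit constant. The accompanying gradient estimates are recovered under the original conditions on the polling directions, the smoothing function, and the last iteration of each loop.

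As in the original proof, the constant involves upper bounds on the initial step sizes and the initial optimality gaps of the smoothed problems. We show that the gaps are bounded when the objective is bounded below and is approximated uniformly to order $\mu$. We also show that the result can fail when the gaps are unbounded.

**Keywords:** derivative-free optimization, direct search, smoothing function, worst case complexity, merit function

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb{R}^n} f(x),$$

for a locally Lipschitz $f:\mathbb{R}^n\to\mathbb{R}$ that may be both non-smooth and non-convex. The method under study sees $f$ only through the values of a family of approximations.

**Definition 1.1** *A function $\tilde f:\mathbb{R}^n\times[0,+\infty)\to\mathbb{R}$ is a smoothing function of $f$ when each $\tilde f(\cdot,\mu)$ with $\mu>0$ is continuously differentiable and, for every $x$, $\tilde f(z,\mu)\to f(x)$ as $z\to x$ and $\mu\downarrow0$.*

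Garmanjani and Vicente [8] apply direct search to $\tilde f(\cdot,\mu)$ until the step size falls below a tolerance $r(\mu)$, then reduce $\mu$ and start again. Their main result [8, Theorem 6.1 and Corollaries 6.1–6.2] concerns the forcing function $\rho(t)=c_1t^p$ and the tolerance $r(t)=c_2t^q$. It says that $\mathcal{O}(|\log\xi|\,\xi^{-pq})$ iterations suffice to bring $\mu$ below $\xi$. Suppose also that $p=3/2$, $q=2$, the gradient of $\tilde f(\cdot,\mu)$ has a Lipschitz constant of order $1/\mu$, and the polling sets are comparable to the coordinate directions. Then the smoothed gradient is brought below $\epsilon$ within

$$\mathcal{O}\left(n^{\frac52}\,[\,|\log\epsilon|+\log n\,]\,\epsilon^{-3}\right)$$

function evaluations.

This note gives a shorter, self-contained proof, which also removes the logarithmic factors. It rests on one observation about the step size $\alpha$. After any iteration, the new value of $\rho(\alpha)$ is at most a fixed fraction of the old value, plus a fixed multiple of the decrease just obtained. Summing this inequality shows at once that an inner loop ends and how long it can last. The idea of weighing step sizes against decrease is not ours. It appears in [9] and in the merit functions of stochastic derivative-free optimization [1, 2, 3, 5], as we explain in Section 2.

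The proof in [8] absorbs into its constant the initial step sizes of the inner loops and the gaps between the initial and optimal values of the smoothed problems. We display both quantities, so that our bound holds under the hypotheses written in [8]. It has order $\xi^{-pq}$ when these quantities are bounded.

Section 2 recalls direct search and the earlier complexity arguments, and Section 3 states the smoothing method. Section 4 estimates the gradient at the end of an inner loop and deduces global convergence. The main theorem is in Section 5, and its proof uses only the definition of the algorithm. Section 6 examines the gaps, and Section 7 concludes.

Constants hidden in $\mathcal{O}(\cdot)$ are independent of $k$, $\xi$, and $\epsilon$. They may depend on the algorithmic parameters other than $\mathrm{cm}_{min}$, and on the bounds $\bar\alpha$, $\Delta$, and $\ell$ introduced below. As in [8], we do not track any dependence of these bounds on $n$.

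## 2 Direct search and its complexity for smooth functions

A forcing function is a non-decreasing $\rho:(0,+\infty)\to(0,+\infty)$ with $\rho(t)=o(t)$ as $t\downarrow0$. The cosine measure of a finite set $D$ of nonzero vectors is

$$\mathrm{cm}(D)=\min_{v\neq0}\,\max_{d\in D}\frac{v^\top d}{\|v\|\|d\|}.$$

**Assumption 2.1** *There are positive constants $\mathrm{cm}_{min}$, $d_{min}$, and $d_{max}$ such that every polling set $D$ has $\mathrm{cm}(D)\ge\mathrm{cm}_{min}$ and consists of vectors with norms in $[d_{min},d_{max}]$.*

**Algorithm 2.1 (Direct search applied to a function $\varphi$)**

**Initialization.** The data are $y_0$, $\alpha_0>0$, $0<\beta_1\le\beta_2<1$, $\gamma\ge1$, and a forcing function $\rho$.

**For** $j=0,1,2,\ldots$

1. **Search step:** Optionally, test finitely many points $y$ for the inequality $\varphi(y)<\varphi(y_j)-\rho(\alpha_j)$.
2. **Poll step:** If no point has passed, pick a polling set $D_j$ and test the points $y_j+\alpha_jd$, $d\in D_j$, until one passes or all have failed.
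3. **Update:** If a point $y$ has passed, the iteration is *successful*: take $y_{j+1}=y$ and $\alpha_{j+1}\in[\alpha_j,\gamma\alpha_j]$. If not, it is *unsuccessful*: take $y_{j+1}=y_j$ and $\alpha_{j+1}\in[\beta_1\alpha_j,\beta_2\alpha_j]$.

A failed poll bounds the gradient. The estimate and its mean value proof are classical [10]. We include a version that needs Lipschitz continuity only on a level set.

**Theorem 2.1** *Let Assumption 2.1 hold. Let $\varphi$ be continuously differentiable on $\mathbb{R}^n$, with $\nabla\varphi$ Lipschitz continuous with constant $L$ on $\{y:\varphi(y)\le\varphi(y_0)\}$. If iteration $j$ is unsuccessful, then*

$$\mathrm{cm}_{min}\|\nabla\varphi(y_j)\|\;\le\;L\,d_{max}\,\alpha_j+\frac{\rho(\alpha_j)}{d_{min}\,\alpha_j}.$$

**Proof.** Put $g=\nabla\varphi(y_j)$, choose $d\in D_j$ with $-g^\top d\ge\mathrm{cm}_{min}\|g\|\|d\|$, and let $h(t)=\varphi(y_j+td)$. The poll failed, so the mean value theorem gives a $t\in[0,\alpha_j]$ with $h'(t)\ge-\rho(\alpha_j)/\alpha_j$. Take the least such $t$. Then $h'<0$ on $[0,t)$, so $y_j+td$ lies in the level set, and

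$$\mathrm{cm}_{min}\|g\|\|d\|\;\le\;-h'(0)\;\le\;h'(t)-h'(0)+\frac{\rho(\alpha_j)}{\alpha_j}\;\le\;L\alpha_j\|d\|^2+\frac{\rho(\alpha_j)}{\alpha_j}.$$

Divide by $\|d\|$. ■

Three ways of counting the iterations of such methods are known to us. The first is that of Vicente [12]. Sufficient decrease bounds the number of successful iterations, and the logarithm of the product of the step size updates then bounds the number of unsuccessful ones. This is the argument used in [8], whose smoothing approach was later carried over to trust regions in [7]. Konečný and Richtárik [11] shortened the count for smooth functions by changing the method, so that the step size is halved on failure and never increased. They then add the costs of the successive step sizes as a geometric series, as we will do for the smoothing parameters. The survey [6] simplifies the analysis of [8] by keeping $\mu$ fixed. Neither simplification covers the algorithm of [8].

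The second way is due to Gratton, Royer, Vicente, and Zhang [9]. They bound $\sum_j\rho(\alpha_j)$ by grouping the iterations between consecutive successes and estimating each group. The bound on this sum that appears in (4) below is theirs, and we obtain it without the grouping.

The third way uses a merit function of the form $\varphi(y_j)+\eta\alpha_j^p$. It was developed for stochastic trust-region methods [1, 2] and adapted to stochastic direct search [5, 3] and to non-monotone direct search [4]. The weight $\eta$ is chosen to balance the possible outcomes of an iteration; see, for instance, [3, Lemma 3.1]. This is the closest relative of our argument, since inequality (3) below is a decrease condition for $\gamma^p\varphi(y_j)+\rho(\alpha_j)$. Written as a recursion for the step size, it requires no balancing and can be read directly from Step 3.

## 3 Smoothing direct-search methods

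The following is Algorithm 4.1 of [8].

**Algorithm 3.1 (Smoothing direct search)**

**Initialization.** The data are $x_0$, $\alpha_0>0$, $\mu_0>0$, $\sigma\in(0,1)$, and a positive function $r$.

**For** $k=0,1,2,\ldots$

1. **Inner loop:** Run Algorithm 2.1 on $\tilde f(\cdot,\mu_k)$ from $y_{0,k}=x_k$, with iterates $y_{j,k}$ and step sizes $\alpha_{j,k}$. Stop after the first iteration $j=j_k$ for which $\alpha_{j+1,k}<r(\mu_k)$.
2. **Outer update:** Take $x_{k+1}=y_{j_k,k}$ and $\mu_{k+1}=\sigma\mu_k$.

The initial step sizes $\alpha_{0,k}$ are not specified in [8]. One may restart each loop from $\alpha_0$, or carry over the last step size of the previous loop. Our iteration bound covers both choices, and any other bounded one.

**Assumption 3.1** *Each $\tilde f(\cdot,\mu_k)$ is bounded below. Equivalently, each of the gaps*

$$\Delta_k=\tilde f(x_k,\mu_k)-\inf_{y\in\mathbb{R}^n}\tilde f(y,\mu_k)$$

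*is finite.*

This is the same as [8, Assumption 5.1], because a function that is bounded below on a nonempty lower level set is bounded below everywhere.

## 4 Global convergence of smoothing direct search

Statements about gradients need two more conditions, both used in [8].

**Assumption 4.1** *For each $k$:*

*(i) $\nabla\tilde f(\cdot,\mu_k)$ is Lipschitz continuous with constant $L_k$ on $\{y:\tilde f(y,\mu_k)\le\tilde f(x_k,\mu_k)\}$;*

*(ii) inner loop $k$ can stop only at an unsuccessful iteration.*

Condition (ii) is part of the definition of $j_k$ in [8, Section 5]. It is automatic if $\alpha_{0,k}\ge r(\mu_k)$, since only an unsuccessful iteration reduces the step size. We use it only for the loop at whose end the gradient is measured. For restarts from $\alpha_0$ and $r(\mu_k)\to0$, it is therefore available for all large $k$.

When loop $k$ stops, Assumptions 2.1 and 4.1, Step 3 of Algorithm 2.1, and Theorem 2.1 give

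$$\alpha_{j_k,k}<\frac{r(\mu_k)}{\beta_1},\qquad \mathrm{cm}_{min}\|\nabla\tilde f(x_{k+1},\mu_k)\|\;\le\;L_kd_{max}\,\alpha_{j_k,k}+\frac{\rho(\alpha_{j_k,k})}{d_{min}\,\alpha_{j_k,k}}. \tag{1}$$

For completeness we record the convergence result [8, Theorem 5.3], with the usual argument. It is not needed later.

**Theorem 4.1** *Let Assumptions 2.1, 3.1, and 4.1 hold, with any forcing function. If $r(\mu_k)\to0$ and $L_kr(\mu_k)\to0$, then every inner loop is finite and $\nabla\tilde f(x_{k+1},\mu_k)\to0$.*

**Proof.** In an infinite loop, every success with $j\ge1$ would lower $\tilde f(\cdot,\mu_k)$ by at least $\rho(r(\mu_k))$. There would be finitely many successes, and the step size would then tend to zero, contradicting the stopping rule. The limit follows from (1) and $\rho(t)=o(t)$. ■

Since $\mu_k\to0$, every limit point of $\{x_k\}$ is then a stationary point associated with $\tilde f$ in the sense of [8].

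## 5 Worst case complexity of smoothing direct search

From now on,

$$\rho(t)=c_1t^p,\qquad r(t)=c_2t^q,\qquad p,q>1,\qquad c_1,c_2>0,$$

and $\bar\alpha$ is an upper bound for $r(\mu_0)$ and for all the $\alpha_{0,k}$. Whether the step size is restarted or carried over, one can take $\bar\alpha=\max\{\alpha_0,r(\mu_0)\}$.

Given $\xi\in(0,\mu_0)$, let $k_1$ be the first index with $\mu_{k_1+1}\le\xi$. Thus $\xi<\mu_{k_1}\le\xi/\sigma$.

**Theorem 5.1** *Let Assumption 3.1 hold. Then every inner loop of Algorithm 3.1 is finite. If $\Delta\ge\max_{k\le k_1}\Delta_k$, then loops $0,\ldots,k_1$ together perform at most*

$$\frac{c_1\bar\alpha^p+\gamma^p\Delta}{c_1c_2^p\,(1-\beta_2^p)(1-\sigma^{pq})}\;\xi^{-pq} \tag{2}$$

*iterations. In particular, if $\{\Delta_k\}$ is bounded, the smoothing parameter is brought below $\xi$ in $\mathcal{O}(\xi^{-pq})$ iterations.*

**Proof.** Fix $k$ and write $\varphi_j=\tilde f(y_{j,k},\mu_k)$ and $u_j=\rho(\alpha_{j,k})$. Every iteration satisfies

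$$u_{j+1}\;\le\;\beta_2^p\,u_j+\gamma^p(\varphi_j-\varphi_{j+1}). \tag{3}$$

Indeed, both terms on the right are non-negative. After a failure the first alone bounds $u_{j+1}$. After a success the second alone does, because $u_{j+1}\le\gamma^pu_j$ and $u_j<\varphi_j-\varphi_{j+1}$.

Since $u_0$ occurs only on the right of (3), we may raise it to $\rho(\bar\alpha)$. By the stopping rule, every iteration that is performed then has $u_j\ge\rho(r(\mu_k))=c_1c_2^p\mu_k^{pq}$. If at least $N$ iterations are performed, summing (3) over $j<N$ gives

$$(1-\beta_2^p)\,N\,c_1c_2^p\mu_k^{pq}\;\le\;(1-\beta_2^p)\sum_{j<N}u_j\;\le\;u_0-u_N+\gamma^p(\varphi_0-\varphi_N)\;\le\;c_1\bar\alpha^p+\gamma^p\Delta_k. \tag{4}$$

So loop $k$ is finite, and (4) bounds its length. Adding these bounds yields (2), because

$$\sum_{k=0}^{k_1}\mu_k^{-pq}\;=\;\mu_{k_1}^{-pq}\sum_{i=0}^{k_1}\sigma^{ipq}\;\le\;\frac{\xi^{-pq}}{1-\sigma^{pq}}.\qquad ■$$

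As $\xi\downarrow0$, this implies the bound $\mathcal{O}(|\log\xi|\,\xi^{-pq})$ of [8, Theorem 6.1]. The logarithm there comes from charging every loop the cost of the last one, and the geometric series would remove it from that proof too. Inequality (3) accounts for the rest of the simplification. It replaces the prior termination theorem, the count of successes, and the logarithmic count of failures. Its price is that $\bar\alpha$ enters the constant through a power rather than a logarithm.

The two corollaries of [8] now follow by substitution. The output of loop $k_1$, written $x_{k_1}$ there, is $x_{k_1+1}$ in the indexing of Algorithm 3.1.

**Corollary 5.1** *Let Assumptions 2.1, 3.1, and 4.1 hold, with $L_k\le\ell/\mu_k$ for some constant $\ell$. Then*

$$\|\nabla\tilde f(x_{k_1+1},\mu_{k_1})\|=\mathcal{O}\left(\mathrm{cm}_{min}^{-1}\left(\xi^{q-1}+\xi^{(p-1)q}\right)\right).$$

**Proof.** By (1),

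$$\mathrm{cm}_{min}\|\nabla\tilde f(x_{k+1},\mu_k)\|\;\le\;\frac{\ell\,d_{max}c_2}{\beta_1}\,\mu_k^{q-1}+\frac{c_1}{d_{min}}\left(\frac{c_2}{\beta_1}\right)^{p-1}\mu_k^{(p-1)q}.$$

Take $k=k_1$ and use $\mu_{k_1}\le\xi/\sigma$. ■

**Corollary 5.2** *In the setting of Corollary 5.1, let $p=3/2$, $q=2$, and $\Delta_k\le\Delta$ for all $k$. Suppose that $\mathrm{cm}_{min}^{-1}=\mathcal{O}(\sqrt n)$ and that each iteration uses $\mathcal{O}(n)$ function evaluations, as when polling along $\pm e_1,\ldots,\pm e_n$ without a search step.*

*Then the smoothing parameter is brought below $\xi$ in $\mathcal{O}(\xi^{-3})$ iterations and $\mathcal{O}(n\xi^{-3})$ evaluations, and*

$$\|\nabla\tilde f(x_{k_1+1},\mu_{k_1})\|\le C\sqrt n\,\xi$$

*for a constant $C$. Moreover, for any $\epsilon\in(0,1)$, a pair $(x,\mu)$ with $\|\nabla\tilde f(x,\mu)\|\le\epsilon$ and $\mu\le\epsilon/(C\sqrt n)$ is reached within*

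$$\mathcal{O}\left(n^{\frac32}\epsilon^{-3}\right)\ \text{iterations}\qquad\text{and}\qquad\mathcal{O}\left(n^{\frac52}\epsilon^{-3}\right)\ \text{evaluations}.$$

**Proof.** Here $pq=3$ and $q-1=(p-1)q=1$, so the first claims follow from Theorem 5.1 and Corollary 5.1. The evaluation of $\tilde f(x_k,\mu_k)$ is charged to the first iteration of loop $k$. For the last claim, choose $C\ge1/\mu_0$ and take $\xi=\sigma\epsilon/(C\sqrt n)$, which is less than $\mu_0$. ■

## 6 Bounds on the gaps

The gaps $\Delta_k$ appear in the count of successful iterations in [8], and are then treated as a constant. Under a common condition on the smoothing function, they can be bounded in terms of the data.

**Proposition 6.1** *Suppose that $f\ge f_{low}$ on $\mathbb{R}^n$ and that $|\tilde f(x,\mu)-f(x)|\le\kappa\mu$ for all $x$ and all $\mu\in(0,\mu_0]$. Then Assumption 3.1 holds and, for all $k$,*

$$\Delta_k\;\le\;f(x_0)-f_{low}+\frac{2\kappa\mu_0}{1-\sigma}.$$

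**Proof.** We have $\tilde f(\cdot,\mu_k)\ge f_{low}-\kappa\mu_k$, and hence $\Delta_k\le f(x_k)-f_{low}+2\kappa\mu_k$. Since $\tilde f(x_{i+1},\mu_i)\le\tilde f(x_i,\mu_i)$, we also have $f(x_{i+1})\le f(x_i)+2\kappa\mu_i$. Therefore $\Delta_k\le f(x_0)-f_{low}+2\kappa\sum_{i\le k}\mu_i$. ■

This covers the application in [8, Section 8], where $f=\|F\|_1$ with $F:\mathbb{R}^n\to\mathbb{R}^m$. There each $|t|$ is replaced on $[-\mu/2,\mu/2]$ by $t^2/\mu+\mu/4$. The error is $(|t|-\mu/2)^2/\mu\le\mu/4$, so one can take $f_{low}=0$ and $\kappa=m/4$.

Finiteness of each gap is not enough for a constant independent of $\xi$, with or without the logarithm. The dependence on $\Delta$ in (2) thus makes explicit something that the result of [8] also needs.

**Example 6.1** Let $n=1$ and $f\equiv0$. Choose $0<a<(p-1)q$ and $s>pq$, and put

$$\tilde f(x,\mu)=\mu^a\left(x+\tfrac12\mu^sx^2\right).$$

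This is a smoothing function of $f$, and it is bounded below for each $\mu>0$. Run Algorithm 3.1 from $x_0=0$, with no search step, polling set $\{-1,1\}$, $\gamma=1$, and $\alpha_{0,k}=\alpha_0\ge r(\mu_0)$. Assumptions 2.1, 3.1, and 4.1 hold with $L_k=\mu_k^{a+s}$. By (1),

$$\mu_k^a\,|1+\mu_k^sx_{k+1}|\;=\;\mathcal{O}\left(\mu_k^{a+s+q}+\mu_k^{(p-1)q}\right)\;=\;o(\mu_k^a).$$

Hence $|x_{k+1}|\ge\mu_k^{-s}/2$ for large $k$. No iteration moves farther than $\alpha_0$. For small $\xi$, loops $0,\ldots,k_1$ therefore perform at least $(\sigma/\xi)^s/(2\alpha_0)$ iterations, which is not $\mathcal{O}(|\log\xi|\,\xi^{-pq})$.

## 7 Conclusions

The iteration bound for smoothing direct search follows from summing (3) within each inner loop and summing a geometric series across the loops. The argument allows search steps, step size expansion, varying polling sets, and all exponents $p,q>1$, as the original theorem does. Smoothness and the geometry of the polling sets enter only through the estimate at a failed poll. When the gaps and the initial step sizes are bounded, the complexity bounds of [8, Theorem 6.1 and Corollary 6.2] hold without their logarithmic factors.

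## References

[1] J. Blanchet, C. Cartis, M. Menickelly, and K. Scheinberg. Convergence rate analysis of a stochastic trust-region method via supermartingales. *INFORMS J. Optim.*, 1:92–119, 2019.

[2] R. Chen, M. Menickelly, and K. Scheinberg. Stochastic optimization using a trust-region method and random models. *Math. Program.*, 169:447–487, 2018.

[3] A. Ding, F. Rinaldi, and L. N. Vicente. Sequential test sampling for stochastic derivative-free optimization. arXiv:2509.14505, 2025.

[4] A. Ding, T. H. Tran, and L. N. Vicente. Non-monotone direct-search methods for deterministic and stochastic derivative-free optimization. arXiv:2609.11567, 2026.

[5] K. J. Dzahini. Expected complexity analysis of stochastic direct-search. *Comput. Optim. Appl.*, 81:179–200, 2022.

[6] K. J. Dzahini, F. Rinaldi, C. W. Royer, and D. Zeffiro. Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms. arXiv:2403.05322.

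[7] R. Garmanjani, D. Júdice, and L. N. Vicente. Trust-region methods without using derivatives: Worst case complexity and the nonsmooth case. *SIAM J. Optim.*, 26:1987–2011, 2016.

[8] R. Garmanjani and L. N. Vicente. Smoothing and worst-case complexity for direct-search methods in nonsmooth optimization. *IMA J. Numer. Anal.*, 33:1008–1028, 2013. Statement numbers refer to the version dated September 13, 2012.

[9] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang. Direct search based on probabilistic descent. *SIAM J. Optim.*, 25:1515–1541, 2015.

[10] T. G. Kolda, R. M. Lewis, and V. Torczon. Optimization by direct search: New perspectives on some classical and modern methods. *SIAM Rev.*, 45:385–482, 2003.

[11] J. Konečný and P. Richtárik. Simple complexity analysis of simplified direct search. arXiv:1410.0390, 2014.

[12] L. N. Vicente. Worst case complexity of direct search. *EURO J. Comput. Optim.*, 1:143–153, 2013.
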